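# Short Hardness Proofs for Elections with Absent Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

The winner with absent votes (WAV) problem asks whether a given candidate can still win once a given number of missing votes arrive. Han, Marian, and Xia showed that WAV is NP-complete under single transferable vote (STV), Maximin, and Copeland when each vote ranks exactly, or at most, $\ell$ candidates, for every constant $\ell\ge2$. We reprove these results by three short reductions from Vertex Cover. For STV, the elimination process itself selects an independent set, so neither paired candidates nor candidates for the constraints are needed. No proof distinguishes cases by ballot length or by Copeland's tie value. We obtain hardness for every tie-breaking mechanism, in the case of Copeland through a small modification of the reduction. Membership in NP uses the usual assumption that the winner is computable in polynomial time.

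## 1 Introduction

Election officials often hold most of the ballots long before they hold all of them. In the meantime, the public wants to know who can still win. Under ranked-choice voting this is not obvious, since a few late ballots can change an early elimination and, through it, every later round [7]. Real ballots also tend to have room for only a few names, and one might hope that this makes the problem easy.

Han, Marian, and Xia [6] formalized it as the *winner with absent votes* (WAV) problem. Their main result is that two names per ballot already make WAV NP-complete under STV, Maximin, and Copeland. Their proofs encode a restricted exact cover problem, using several families of auxiliary candidates and closely balanced scores. This paper addresses the following question: **how little construction does this hardness require?**

### 1.1 Our Contribution

We prove all the NP-completeness results of [6] (Theorems 1–6 there), for every constant $\ell\ge2$. Each reduction handles votes of length exactly $\ell$ and votes of length at most $\ell$ together. The only external result we use is the NP-completeness of Vertex Cover. Table 1 summarizes the simplifications.

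| Rule | Proof in [6] | Proof here |
|---|---|---|
| STV | Two candidates per set and one per element; index-dependent vote counts; a three-part counting argument; $\ell=2,3$ written out separately | One candidate per vertex and none per edge; the converse is two inequalities (Theorem 1) |
| Maximin | Auxiliary candidates; a parity correction; an exchange argument to normalize the absent votes | Vertices, edges, and the target only; a direct count (Theorem 2) |
| Copeland | Eleven families of weights; auxiliary candidates; parity corrections; a separate case for tie value $1$ | Vertices, edges, and the target only; three families of weights; one instance for all tie values (Theorem 3) |

*Table 1: Comparison with the October 2023 version of [6].*

The main change is for STV. All vertices start level, and an eliminated vertex hands each neighbor enough votes to outlast a benchmark candidate $w$. Hence the vertices eliminated before $w$ are independent. Each of them also hands a few votes to the target, who overtakes $w$ only if there are enough of them.

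Theorems 1 and 2 hold for any tie-breaking mechanism. Theorem 3 uses a priority order, as the proof in [6] does, and Proposition 1 removes this restriction. Throughout, membership in NP assumes that the winner can be computed in polynomial time.

## 2 Related Works

WAV is a form of unweighted coalitional manipulation. With full rankings, manipulation is hard for STV [1], Maximin [12], and Copeland [5]. Narodytska and Walsh [11] and Menon and Larson [10] study manipulation with truncated votes whose length is not capped. The results for constant length are due to [6].

The STV reduction in [6] adapts that of Bartholdi and Orlin [1]. Boehmer, Bredereck, and Peters [2] give a short reduction from Satisfiability, and another from Cubic Vertex Cover, for a different question: whether a candidate wins STV under some tie-breaking. In [1], [6], and the Satisfiability reduction of [2], pairs of candidates first make binary choices, and a second family of candidates then checks the constraints. We borrow two devices from these proofs: an eliminated candidate protects another one, and the target wins by inheriting the votes of a single rival. We apply the protection along every edge of the input graph, which makes both the pairs and the checking stage unnecessary.

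For Maximin and Copeland, we keep the idea from [6] that ranking a set lowers the scores of the elements it covers. Lemma 1 is their truncated version of McGarvey's construction [9], and we include its proof. Vertex and edge candidates have been used for Copeland control by Faliszewski et al. [4] and Chen et al. [3]. Equalizing Copeland scores with a cyclic tournament is standard and also occurs in [6].

## 3 Preliminaries

Let $M$ be a set of $m$ candidates, and fix a constant $\ell\ge2$. A *vote* $[a_1\succ\cdots\succ a_i]$ ranks some distinct candidates. The others are tied below them. Votes have length exactly $\ell$ in the *top-$\ell$ setting*, and length between $1$ and $\ell$ in the *up-to-$\ell$ setting*. A *profile* is a multiset of votes.

The *weight* $\omega(a\to b)$ in a profile is the number of votes preferring $a$ to $b$ minus the number preferring $b$ to $a$. Adding a vote changes this weight by at most one, and can increase it only if the vote ranks $a$.

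### 3.1 Voting Rules

*STV* proceeds in rounds. Each vote gives one point to its highest-ranked remaining candidate, if it has one, and a candidate with the lowest score is eliminated. The last remaining candidate wins. The score of a remaining candidate never decreases.

Under *Maximin*, the score of $a$ is $\min_{b\ne a}\omega(a\to b)$. Under *Copeland* with tie value $\alpha\in[0,1]$, candidate $a$ gets one point for each $b$ with $\omega(a\to b)>0$, and $\alpha$ points for each $b\neq a$ with $\omega(a\to b)=0$. Both rules elect a candidate with the highest score.

Each rule comes with a tie-breaking mechanism. The mechanism is *lexicographic* if it follows a fixed priority order on the names of the candidates.

### 3.2 Computational Problems

**Definition 1 (WAV [6]).** **Input:** candidates $M$, a profile $P$ of known votes, a number $t$ of absent votes, and a target $c\in M$.
**Determine:** whether $c$ wins $P\cup P'$ for some profile $P'$ of $t$ votes.

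There are $O(m^\ell)$ possible votes, and their multiplicities in $P'$ form a certificate. So WAV is in NP provided the winner can be computed from the multiplicities in polynomial time. This holds, for example, with lexicographic tie-breaking and rational $\alpha$. We assume it throughout, as [6] implicitly does. The hardness proofs do not use it.

**Definition 2 (Vertex Cover).** **Input:** a simple graph $G=(V,E)$ and an integer $k$.
**Determine:** whether $G$ has a *cover*, that is, a set of vertices meeting every edge, of size at most $k$.

This problem is NP-complete [8]. We write $q=|V|$ and assume $E\ne\emptyset$ and $1\le k\le q-2$, since the other instances are trivial. A cover of size less than $k$ can be enlarged to size exactly $k$.

Every vote we construct has length exactly $\ell$, whereas every converse argument allows absent votes of any length up to $\ell$. Each proof therefore covers both settings.

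## 4 Single Transferable Vote

**Theorem 1.** *For every constant $\ell\ge2$ and any tie-breaking mechanism, WAV under STV is NP-complete in both settings.*

*Proof.* Given $(G,k)$, put $B=q^3+q(q-k)$.

**Candidates.** The candidates are the vertices, the target $c$, a rival $w$, and $\ell-1$ fillers. Each vote written below is extended to length $\ell$ by appending fillers.

**Absent votes.** $t=k$.

**Known votes.**

- There are $q^3+1$ votes $[c]$.
- There are $B$ votes $[w\succ c]$.
- Each vertex $v$ heads exactly $q^3$ votes: $q$ votes $[v\succ c]$, $q^2$ votes $[v\succ u]$ for each neighbor $u$, and votes $[v]$ for the remainder. This is possible because $q+(q-1)q^2\le q^3$.

Two facts hold for every $P'$. First, the fillers leave in the first $\ell-1$ rounds: as long as only fillers have been eliminated, each filler has score at most $k$ and everyone else has at least $q^3$. Second, the score of $w$ stays between $B$ and $B+k$ for as long as $w$ remains.

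**Suppose $G$ has a cover $C$ of size $k$.** Let $P'$ contain one vote $[v]$ for each $v\in C$. Once the fillers are gone, the $q-k$ vertices outside $C$ have score $q^3$, and everyone else has more. These vertices are pairwise non-adjacent, so they transfer nothing to one another. They are therefore the next $q-k$ candidates eliminated.

Now $c$ has score $q^3+1+q(q-k)=B+1$, while $w$ stays at $B$. So $c$ outlasts $w$, and then has score more than $2B>2q^3$. Each vertex is ranked in at most $q^3+(q-1)q^2+1<2q^3$ votes. Hence $c$ wins.

**Suppose some $P'$ makes $c$ win.** Let $I$ be the set of vertices eliminated before $w$.

**Step 1: $I$ is independent.** Once a vertex is eliminated, each of its remaining neighbors has score at least
$$q^3+q^2=B+qk>B+k,$$
and so cannot be eliminated before $w$.

**Step 2: $|I|\ge q-k$.** In the round that eliminates $w$, the score of $c$ is at least that of $w$. Since $k+1<q$, this gives
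$$q^3+q(q-k)=B\le q^3+1+q|I|+k<q^3+q(|I|+1).$$

Thus $V\setminus I$ is a cover of size at most $k$. ∎

## 5 Maximin

The reductions for Maximin and Copeland share two elementary lemmas. The first lets us specify the known votes by their weights.

**Lemma 1** ([9], [6]). *Let $m\ge\ell$. Any assignment of even integer weights with $\omega(a\to b)=-\omega(b\to a)$ is realized by a profile of top-$\ell$ votes. The profile can be built in time polynomial in $m$ and the largest weight.*

*Proof.* Take every top-$\ell$ vote once. By symmetry, all weights are zero. In one vote that begins with $b\succ a$, exchange these two candidates. Now $\omega(a\to b)=2$, and all other pairs are still tied. Weights add, so a union of such blocks, each with at most $m^\ell$ votes, realizes the assignment. ∎

The second lemma encodes a choice of $k$ vertices by ranking each of them many times. Call a vertex *heavy* in a collection of lists if it occurs in at least $2k$ of them.

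**Lemma 2.** *Let $s$ be a positive divisor of $k$, and let $t=k(2k+1)/s$.*

*(a) For any set $C$ of $k$ vertices, there are $t$ lists, each of $s$ distinct vertices of $C$, such that every vertex of $C$ occurs in $2k+1$ lists.*

*(b) In any collection of at most $t$ lists, each containing at most $s$ vertices, at most $k$ vertices are heavy.*

*Proof.* For (a), split $C$ into $k/s$ lists and repeat each $2k+1$ times. For (b), $k+1$ heavy vertices would need $2k(k+1)>k(2k+1)=st$ positions. ∎

In this section and the next, we first replace $G$ by $d=2\ell(\ell-1)$ disjoint copies of itself and multiply $k$ by $d$. This preserves the answer. From now on, $V,E,q,k$ refer to the enlarged instance. In it, $k/\ell$, $k/(\ell-1)$, and $|E|$ are even integers, and every degree is at most $|E|/2$.

**Theorem 2.** *For every constant $\ell\ge2$ and any tie-breaking mechanism, WAV under Maximin is NP-complete in both settings.*

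*Proof.* We build the following instance.

**Candidates.** $V\cup E\cup\{c\}$.

**Absent votes.** $t=k(2k+1)/(\ell-1)$. This number is even and at least $2k+1$.

**Known votes.** Use Lemma 1 to set the following weights, leaving all other pairs tied.

- $\omega(c\to v)=t$ for each vertex $v$.
- $\omega(v\to e)=t$ for each edge $e$ and each endpoint $v$ of $e$.
- $\omega(e\to c)=2t+2k$ for each edge $e$.

**Suppose $G$ has a cover $C$ of size $k$.** Form $P'$ by putting $c$ in front of each list from Lemma 2(a), with $s=\ell-1$. The score of $c$ is then $-(t+2k)$. Each edge loses to an endpoint in $C$ by $t+2k+1$, and each vertex loses to $c$ by $2t\ge t+2k+1$. So $c$ alone has the highest score.

**Suppose some $P'$ makes $c$ win.** Let $j$ be the number of votes in $P'$ that do not rank $c$. Comparing $c$ with any edge shows that its score is at most
$$-(2t+2k)+(t-j)=-(t+2k+j).$$
Let $H$ be the set of vertices that are heavy in the other $t-j$ votes. Each of these votes has room for at most $\ell-1$ vertices, so $|H|\le k$ by Lemma 2(b).

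Suppose an edge $e$ has no endpoint in $H$. Then each endpoint $v$ is ranked in fewer than $2k+j$ votes of $P'$, so $\omega(e\to v)>-(t+2k+j)$ in $P\cup P'$. Against any other candidate, the weight of $e$ is nonnegative in $P$, and hence at least $-t$ in $P\cup P'$. So $e$ has a strictly higher score than $c$, a contradiction. Therefore $H$ is a cover. ∎

## 6 Copeland

**Theorem 3.** *For every constant $\ell\ge2$ and every $\alpha\in[0,1]$, WAV under Copeland with lexicographic tie-breaking is NP-complete in both settings.*

*Proof.* Write $|E|=2h$.

**Candidates.** $V\cup E\cup\{c\}$, named so that $c$ has the lowest priority.

**Absent votes.** $t=k(2k+1)/\ell$.

**Known votes.** Place the $2h+1$ members of $E\cup\{c\}$ on a circle. Use Lemma 1 to set the following weights, leaving the vertices tied with one another.

- Each candidate on the circle beats the next $h$ candidates clockwise by $2t$.
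- Each edge beats its two endpoints by $2k$.
- In every other pair of a candidate on the circle and a vertex, the former wins by $2t$.

A win by $2t$ survives any $t$ further votes. So for every $P'$, the score of $c$ is exactly $q+h$, and the score of a vertex $v$ is at most $q-1+\deg(v)<q+h$. The score of an edge is $q+h-2$ plus the points it earns against its two endpoints.

**Suppose $G$ has a cover $C$ of size $k$.** Let $P'$ consist of the lists from Lemma 2(a), with $s=\ell$. Each vertex of $C$ is ranked $2k+1$ times, and no edge is ranked. So every edge loses to an endpoint and scores at most $q+h-1$. Hence $c$ wins.

**Suppose some $P'$ makes $c$ win.** Let $H$ be the set of vertices that are heavy in $P'$. By Lemma 2(b), $|H|\le k$. An edge with no endpoint in $H$ would still beat both endpoints. It would score $q+h$ and take priority over $c$. Therefore $H$ is a cover. ∎

This completes the proof of the hardness results of [6]. The priority order was used only in the last step, and it can be dispensed with by widening the score gap.

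**Proposition 1.** *Theorem 3 holds for any tie-breaking mechanism.*

*Proof.* In the construction, replace the edge candidates by the set $F$ of ordered pairs of vertex-disjoint edges. Each pair has four endpoints. Reversing pairs shows that $|F|$ is even, say $|F|=2h$, and $h\ge d(d-1)/2>1$.

Each vertex is an endpoint of at most $h$ pairs. Indeed, its $d\ge4$ copies lie in equally many pairs, and a pair contains at most two of these copies, so each lies in at most $2|F|/d\le h$ pairs.

Add a candidate $z$ who loses to every member of $F$ and beats all other candidates, always by $2t$. For every $P'$, the score of $c$ is $q+h$, that of $z$ is $q+1$, and that of a vertex is at most $q+h-1$. A member of $F$ scores $q+h-3$ plus the points it earns against its four endpoints.

If $G$ has a cover of size $k$, take the same $P'$ as before. Each member of $F$ loses to at least two endpoints, so $c$ alone has the highest score.

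Otherwise, each of the $d$ copies of the original graph needs more than $k/d$ vertices, so every cover has size at least $k+4$. For any $P'$, the set $H$ of heavy vertices has size at most $k$, and so misses some edge $e$. The set $H\cup e$ has size at most $k+2$, and so misses some edge $e'$. The pair $(e,e')$ beats all four of its endpoints and scores $q+h+1$. Hence $c$ does not win. ∎

## 7 Conclusion and Future Work

For every constant ballot length $\ell\ge2$, the hardness of WAV under STV, Maximin, and Copeland follows directly from Vertex Cover. Under STV, the cover consists of the vertices that outlast one rival. Under the other two rules, it consists of the vertices that the absent votes rank often.

Our reductions do not address positional scoring rules, whose general case was left open in [6]. It would also be interesting to see whether transferring votes along the edges of a graph shortens other hardness proofs for STV, such as the one for a single manipulator with a full ranking.
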